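# A One-Pass Proof of the Complexity Bounds for Batch Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In batch active learning, a learner requests the labels of λ instances at a time. Rolet and Teytaud [9] proved that, for a class with VC-dimension V and ε-packing numbers at least (M/ε)^{CV}, precision ε requires roughly C log(M/ε)/log λ iterations. Their proof invokes Sauer's lemma inside an induction over iterations. This paper replaces both the lemma and that induction by one elementary argument: erase the labels from last to first, and leave a mark whenever two runs would become indistinguishable. No batch receives more than V marks, and the bound follows by counting sets of marks. The proof uses no outside result and keeps the original constants. It also gives the bound for first hitting times, for exactly those λ and V for which that stronger version is true.

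## 1 Introduction

An active learner chooses the instances that an oracle will label. When λ copies of the oracle run in parallel, the natural cost is the number of iterations, each consisting of λ queries. The main theorem of Rolet and Teytaud [9, Theorem 1] is a lower bound on this cost that decreases only like 1/log λ.

The combinatorial work in their proof is done by Sauer's lemma. Some such work is unavoidable, because the theorem itself implies the polynomial form of that lemma (Section 4.1). The shortest earlier complete proof that we know therefore has two inductions: Pajor's [8] for the lemma, and a second one over the states of the learner. The proof below has a single induction, and adaptivity enters through one observation: the earlier labels determine the current batch.

- Section 2 fixes the model and separates two ways of counting iterations.
- Section 3 proves the main theorem and, for completeness, the two companion theorems of [9].
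- Section 4 shows by examples what any proof must contain and where the statements stop being true.
- Section 5 compares the proofs.

### State of the art

**Active learning.** Lower bounds through packing numbers go back to Kulkarni, Mitter and Tsitsiklis [6]. Bounding the branching of a parallel algorithm by Sauer's lemma appears in work of Teytaud and Fournier [13] on evolution strategies, and then in [9]. Later work treats pool-based batch algorithms [5] and the query complexity of learning with membership queries [16]. We know of no later proof of the theorem of [9].

**Counting labelings.** Sauer's lemma is due to Sauer [11] and to Perles and Shelah [12], with a polynomial form by Vapnik and Chervonenkis [14]. Our marking rule is not new. It is the down-shift of Alon [1] and Frankl [4], applied once per coordinate, and the step that joins two shattering families is Pajor's [8]. The resulting sets are the order-shattered sets of Anstee, Rónyai and Sali [2]; see Sali and Yan [10] for their relation to shifting.

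Chase and Freitag [3] and Walker [15] also count the leaves of query trees by removing the last answer. Their bounds use one dimension for the whole tree, such as Littlestone's [7], which is already infinite for thresholds. What we add is that a backward pass over a learner's answers respects the VC-dimension in each batch separately.

## 2 Framework

Logarithms are binary, and [[a,b]] is the set of integers from a to b. Let F be a class of measurable {0,1}-valued functions on a probability space, with the L₁ distance. A family of {0,1}-valued functions *shatters* a set S if it realizes all 2^{|S|} labelings of S. This applies also to binary words, viewed as functions of their positions. The VC-dimension V of F is the largest size of a set shattered by F, and we assume 1 ≤ V < ∞. The packing number pack_F(ε) is the largest number of members of F at pairwise distance at least 2ε.

As in [9], algorithms are deterministic. At each iteration, an algorithm chooses λ points as a function of the labels seen so far, and receives their labels under the target f ∈ F. The labels of the first n iterations form the *transcript*, a binary word of length nλ. It determines the hypothesis f_n. We write T_n for the set of these transcripts as f ranges over F, and call [[(j−1)λ+1, jλ]] *block j*.

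The number of iterations needed for precision ε can be defined in two ways:

$$L_\lambda(\epsilon)=\inf_{\mathcal A}\ \min\{n:\ \|f_n-f\|_1\le\epsilon\text{ for all }f\in F\},$$

$$H_\lambda(\epsilon)=\inf_{\mathcal A}\ \sup_{f\in F}\ \min\{n:\ \|f_n-f\|_1\le\epsilon\}.$$

The infima are over algorithms with batch size λ, and min ∅ = ∞. Clearly H_λ ≤ L_λ. The definition displayed in [9] is the hitting time H_λ, while the proofs there concern L_λ. We treat both.

Finally, B denotes the number of subsets of [[1,λ]] with at most V elements.

## 3 Packing Numbers and Marked Transcripts

**Theorem 1 (Lower bound).** *Suppose that, for some constants C, M > 0,*

$$\mathrm{pack}_F(\epsilon)\ge (M/\epsilon)^{CV}\quad\text{for all }\epsilon>0.\tag{1}$$

*Let K = λ^V if V ≥ 3 and K = λ^V + 1 if V ≤ 2, and assume K > 1. Then, for all ε > 0,*

$$L_\lambda(\epsilon)\ \ge\ CV\log(M/\epsilon)/\log K.\tag{2}$$

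*If λ ≥ 2 and V ≥ 2, the same bound holds for H_λ(ε).*

**Remark.** The condition K > 1 only excludes λ = 1 with V ≥ 3, where (2) divides by zero. In that case the proof gives (2) with 2 in place of K. For V ≥ 3 the bound reads C log(M/ε)/log λ, the second form stated in [9]. For L_λ the proof gives this form also when V = 2 and λ ≥ 2, since then B ≤ λ². For V = 1 the second form is false (Section 4.2).

**Proof.** We first show that every algorithm satisfies

$$|T_n|\le B^n.\tag{3}$$

Pair each word of T_n with a set S of *marked* positions, initially empty. For t = nλ, …, 1, erase the last letter b, which is in position t, from all words simultaneously:

$$(ub,\,S)\ \longmapsto\ \begin{cases}(u,\ S\cup\{t\})&\text{if }b=1\text{ and the pair }(u0,S)\text{ is also present},\\ (u,\ S)&\text{otherwise.}\end{cases}$$

The pairs remain distinct: t was not marked before, and the rule separates the only pairs that erasure would merge. Moreover, throughout the process,

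> (∗) if (u,S) is present, the words of T_n that begin with u shatter S.

This is true at the start, and shortening u preserves it. When t is marked, the words beginning with u0 shatter S, and so do those beginning with u1. Together they shatter S ∪ {t}.

Consider a pair (u,S) just after block j has been erased. The word u determines the batch of iteration j. By (∗), F realizes every labeling of the marked entries of this one batch, so block j has at most V marks. Later steps add none to it. When all letters are gone, the sets S alone are distinct, and each has at most V elements per block. This proves (3).

*Packing.* Suppose that f_n is within ε of the target for every target, and let ε′ > ε. No hypothesis is within ε of two targets at distance at least 2ε′. Hence (M/ε′)^{CV} ≤ |T_n|, and letting ε′ decrease to ε gives

$$(M/\epsilon)^{CV}\le B^n.$$

If each target is only approximated at some time up to n, count the hypotheses attached to T_0, …, T_n instead. The right side becomes 1 + B + … + Bⁿ ≤ (B+1)ⁿ.

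*Constants.* Each nonempty set counted by B is the set of entries of a tuple in [[1,λ]]^V, so B ≤ λ^V + 1. If λ, V ≥ 2, then 2^V − 2 tuples give the same set {1,2}, so B ≤ λ^V + 4 − 2^V. Thus B ≤ K whenever K > 1, and B + 1 ≤ K when λ, V ≥ 2. Taking logarithms proves both claims. □

The main theorem is now proved. The next two results follow the arguments of [9], with (3) in place of Sauer's lemma and with explicit constants. We claim no new idea for them.

**Theorem 2 (Upper bound).** *Let K′ = λ^V + 1, let D ≥ 1 be an integer, and put λ′ = λ(K′^D − 1)/(K′ − 1). Then*

$$L_{\lambda'}(\epsilon)\le\lceil L_\lambda(\epsilon)/D\rceil.$$

**Proof.** Assume n = L_λ(ε) is finite, and fix an algorithm attaining it. Its continuation from any history is again a batch algorithm, on a class of VC-dimension at most V. By (3), the next j iterations have at most B^j ≤ K′^j outcomes, and each outcome determines the following batch. So at most λ(1 + K′ + … + K′^{D−1}) = λ′ points can be requested during the next D iterations.

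Query all these points at once, padding the batch by repetition, and replay the D iterations. After ⌈n/D⌉ such steps, output f_n. □

**Theorem 3 (Linear speed-up at λ = V).** *Let F consist of the indicators of the boxes [0,x] = ∏[0,x_i], for x ∈ [0,1]^V, under the uniform measure on [0,1]^V. For 0 < ε ≤ 4^{−V−2},*

$$L_1(\epsilon)\ge H_1(\epsilon)\ge \tfrac V4\log(1/\epsilon),\qquad H_V(\epsilon)\le L_V(\epsilon)\le 2\log(1/\epsilon).$$

**Proof.** The grid of step δ = 2^{V+1}ε in [1/2,1]^V, based at (1/2, …, 1/2), has at least (2δ)^{−V} ≥ ε^{−V/2} points. Two distinct grid boxes differ on a slab of volume at least δ2^{1−V} = 4ε, so no hypothesis is within ε of both. A sequential algorithm has at most 1 + 2 + … + 2ⁿ ≤ 4ⁿ possible hypotheses up to time n. This gives the lower bound.

Let e_i be the ith unit vector. For s ∈ [0,1], the point se_i has label 1 exactly when s ≤ x_i, so a batch of V queries can bisect all coordinates at once. After n iterations, the midpoints of the remaining intervals define a box with error at most V2^{−n−1}. This is at most ε for n = ⌊log(V/ε)⌋ ≤ 2 log(1/ε). □

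## 4 Examples

Nothing in this section is needed for the proofs above.

### 4.1 Theorem 1 contains the polynomial growth bound

Let G be a class of g functions with VC-dimension V ≥ 1 on a set Y of λ ≥ 2 points. We deduce g ≤ K from the statement of Theorem 1 alone. This is the inequality that [9] imports from Sauer's lemma.

Put M = 1/(4λ). Choose a ∈ (0,1/2] with (g − 1/2)(4g²)^a ≤ g, and define δ < M by (M/δ)^a = g − 1/2. On the disjoint union of Y and (0,1], spread mass δ uniformly on the interval and the remaining mass uniformly on Y. Let F contain the members of G extended by zero, together with one fixed member of G extended by the indicator of (0,s], for each s ∈ (0,1]. No two-point set meeting the interval is shattered, so F has VC-dimension V.

We have pack_F(ε) ≥ g for ε ≤ M. We also have pack_F(ε) ≥ r/2 for all ε, where r = δ/ε. The quantity (M/ε)^a = (g − 1/2)r^a is

- at most 1 if ε ≥ M;
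- at most g if r ≤ 4g²;
- at most g√r ≤ r/2 if r ≥ 4g².

So (1) holds with C = a/V. Querying Y shows that L_λ(δ) ≤ 1. Then (2) gives g − 1/2 ≤ K, and hence g ≤ K.

### 4.2 Thresholds

Take the indicators of [0,s], for s ∈ [0,1], under the uniform measure. Then V = 1, and (1) holds with C = 1 and M = 1/2.

**The second form of the bound fails for V = 1.** Querying the λ points that cut [0,1] into λ + 1 equal parts gives L_λ(1/(2λ+2)) ≤ 1. For λ ≥ 2 this is less than log(λ+1)/log λ.

**The range given for H_λ is exact.** Cut [0,1] into λ + 2 equal parts. Let f_0 be the threshold at the midpoint of the first part. One batch distinguishes the other λ + 1 parts, and f_1 uses the midpoint of the indicated part. Thus

$$H_\lambda\big(1/(2\lambda+4)\big)\le 1<\log(\lambda+2)/\log(\lambda+1),$$

and (2) fails for H_λ when V = 1.

For the remaining case, λ = 1 and V = 2, add two points of measure zero. Extend the threshold s = 0 to them in all four ways, and extend the other thresholds by zero. The same algorithm violates (2), now with C = 1/2 and K = 2.

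**Theorem 2 must be read with L_λ.** Take ε = 1/14 and cut [0,1] into seven equal parts. A binary search on their midpoints offers all seven as possible values of f_0, f_1, f_2, and gives H_1(ε) ≤ 2.

For λ = 1 and D = 2 we have λ′ = 3. An algorithm with this batch size has at most 1 + 4 possible hypotheses up to time 1. Each is within ε of a set of thresholds of diameter at most 1/7, so they cannot cover [0,1]. Hence H_3(ε) ≥ 2 > ⌈H_1(ε)/2⌉.

**The prefix in (∗) matters.** Let λ = 2 and begin with the batch (1/3, 2/3). Ask (1/9, 2/9) after the answer 00, and (8/9, 7/9) after the answer 11. Then T_2 shatters all of block 2, although V = 1. So the sets shattered by T_n need not have at most V elements per block. Erasing backwards works because the labels that determine a batch are still fixed while its positions are being marked.

## 5 Discussion

Compared with the proof in [9] completed by a proof of Sauer's lemma, the proof of Theorem 1 given here:

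- has one induction with one invariant, in place of an induction on set systems followed by an induction on learner states;
- relies on no cited result, and obtains the constant K by counting tuples;
- covers the boundary case of packing distance exactly 2ε, and covers first hitting times wherever (2) is true for them.

The saving concerns the complete argument. A reader who takes Sauer's lemma for granted will find the original proof short as well, but Section 4.1 shows that the cited inequality carries the combinatorial content of the theorem. Here the bound for any number of adaptive batches comes from the same pass that a single batch would need.
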